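# Large-sample inference for propensity score matching after multiple imputation

Claude

*Autonomous unpublished manuscript*

*Abstract:* When confounders are incomplete, analysts often impute them $m$ times, refit the propensity score and match within each completed data set, and pool the results. We derive the limit distribution of this procedure for fixed $m$. The theory covers matching with replacement and, when the propensity score is bounded below one half, greedy and optimal pair matching. We assume a correct logistic propensity model, a correct regular parametric imputation model, bounded covariates including two continuous confounders, missing values that affect the score, and smoothness and moment conditions on the outcome. A matching estimator is a linear statistic plus a matching noise of the same order. We prove that this noise is asymptotically independent across the completed data sets, although they share every observed value. Pooling therefore divides its variance by $m$, and twice its variance enters the bias of Rubin's variance estimator. The effect persists when only a slowly growing number of randomly chosen records are incomplete. The pooled estimator is then more precise than matching on the full data, while Rubin's variance can be nearly $2m+1$ times too large. We also give a wild bootstrap that is valid for fixed $m$.

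*Key words and phrases:* Congeniality; Doob martingale; Matching without replacement; Noise sensitivity; Wild bootstrap.

## 1. Introduction

Multiple imputation (MI) replaces missing values by several draws from a predictive distribution, so that a full sample method can be applied to each completed data set (Rubin, 1987). The usual variance formula can be biased when the imputation and the analysis are uncongenial (Meng, 1994; Xie and Meng, 2017). For estimators that are asymptotically averages of independent terms, Wang and Robins (1998) and Robins and Wang (2000) found the correct variance.

Propensity score matching falls outside that theory, yet it is routinely combined with MI (Mitra and Reiter, 2016; Pishgar et al., 2021). Ségalas et al. (2023) found by simulation that Rubin's intervals over-cover. They related this to the discarding of unmatched records and recommended a rule of Reiter (2008). Guan and Yang (2019) proposed a martingale representation and a wild bootstrap for MI, intended to include nonregular estimators, and applied them to matching on an estimated score. Their representation does not determine how the matches in different completed data sets depend on one another. The variance of the pooled estimator turns on that dependence.

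The full sample literature does not settle it either. Abadie and Imbens (2016), He and Han (2023) and Galvao, Hounyo and Lu (2026) treat one data set and round the fitted coefficients to a grid. Kormos, van der Pas and van der Vaart (2023) fit them on an independent sample. MI produces $m$ dependent fits, each used without rounding on the data from which it came.

In this article, we obtain the joint limit of the $m$ matching estimators. We require correct parametric models for treatment and imputation, two continuous confounders, missing values that affect the score, and the regularity conditions of Sections 2 and 3. Pair matching also requires propensity scores bounded below one half.

The result comes from a difference of scales. Fitted coefficients vary between imputations by order $n^{-1/2}$, whereas neighbouring scores are of order $n^{-1}$ apart. Each refit therefore gives new neighbours even to records with nothing missing. We prove that the part of the estimator caused by the particular choice of matches, with asymptotic variance $\nu$, is drawn afresh in every completed data set. This is a form of noise sensitivity in the sense of Benjamini, Kalai and Schramm (1999).

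Three consequences follow under these conditions. First, pooling reduces $\nu$ to $\nu/m$. For matching with replacement, $m$ imputations with $M$ matches leave as much noise as one analysis with $mM$ matches. Second, $2\nu$ is added to the usual bias of Rubin's variance. Third, neither effect needs a positive fraction of missing data: a diverging number of randomly chosen incomplete records is enough.

Section 2 defines the estimators and Section 3 the imputation. Section 4 gives the limit theorem, the bias of Rubin's rule and a valid bootstrap. Section 5 treats very few incomplete records and nested imputation. Section 6 discusses limitations. The proofs are in the supplementary material that follows it.

## 2. Background

### 2.1 General setup

Let $L_i=(A_i,X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $L=(A,X,Y)$, with binary treatment $A$ and covariates $X=(X_{[1]},\ldots,X_{[p]})^{\rm T}$. The covariates may include a constant and discrete variables. Write $\Lambda(s)=(1+e^{-s})^{-1}$, and call $\alpha^{\rm T}X$ the score.

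Put $t_1=1$ and choose $t_0\in\{0,1\}$. With potential outcomes $Y(0),Y(1)$, the target is
$$
\tau=\pi^{-1}E[t_A\{Y(1)-Y(0)\}],\qquad \pi=E(t_A).
$$
This is the average causal effect (ACE) if $t_0=1$, and the effect on the treated if $t_0=0$.

**Assumption 1 (Treatment and outcome).** We have $Y=Y(A)$ and $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$. The vector $X$ is bounded, and $e(X)=P(A=1\mid X)=\Lambda(\alpha_0^{\rm T}X)$. For every $q$, $E(|Y|^q\mid A,X)$ is bounded.

**Assumption 2 (Two continuous confounders).** The law of $L$ has a density with respect to a product of $\sigma$-finite measures, one for each coordinate. The measures for $X_{[1]}$ and $X_{[2]}$ are Lebesgue measure, and the coefficients $\alpha_{0,1}$ and $\alpha_{0,2}$ are nonzero.

**Assumption 3 (Smoothness).** For $\alpha$ in a closed ball $\mathcal A$ around $\alpha_0$, the functions $\mu_{a,\alpha}(s)=E(Y\mid A=a,\alpha^{\rm T}X=s)$ have versions with a common Lipschitz constant.

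Assumption 3 is of the kind used by Abadie and Imbens (2016) and He and Han (2023). We take $\mathcal A$ small enough that the first two coefficients do not vanish on it.

### 2.2 Matching estimators

Each record with $t_{A_i}=1$ receives a set $\mathcal J(i)$ of $M$ matches from the other treatment group, where $M$ is fixed. For other records, $\mathcal J(i)$ is empty. Distance is the absolute difference in $\alpha^{\rm T}X$ or in $\Lambda(\alpha^{\rm T}X)$. The estimator is
$$
\hat\tau(\alpha)=\Big(\sum_i t_{A_i}\Big)^{-1}\sum_i t_{A_i}(2A_i-1)\Big(Y_i-M^{-1}\sum_{l\in\mathcal J(i)}Y_l\Big).
$$

**Example 1 (Matching with replacement).** The set $\mathcal J(i)$ contains the $M$ nearest records of the other group. Put $v(\omega)=(\omega+\omega^2/2)/M$.

**Example 2 (Pair matching).** Here $t_0=0$, $M=1$, and no control is used twice. Greedy matching takes the treated records in the order of their labels and gives each the nearest unused control. Optimal matching minimizes the total distance. For both, we assume $\operatorname{ess\,sup}e(X)<1/2$ and put $v(\omega)=\omega-\omega^2$. Pair matching is generally inconsistent when propensity scores exceed one half (Sävje, 2022).

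Ties between candidates are resolved in favour of lower scores, lexicographically for optimal sets of controls. Let $K_i$ be the number of times record $i$ is used as a match. If matching is infeasible, set all $K_i$ and the estimator to zero. The full sample estimator is $\hat\tau(\hat\alpha)$, where $\hat\alpha$ is the logistic maximum likelihood estimator (MLE).

Define
$$
\varepsilon_\alpha=Y-\mu_{A,\alpha}(\alpha^{\rm T}X),\qquad \omega_\alpha=t_{1-A}\exp\{-(2A-1)\alpha^{\rm T}X\},
$$
$$
\chi_\alpha(L)=t_A\{\mu_{1,\alpha}(\alpha^{\rm T}X)-\mu_{0,\alpha}(\alpha^{\rm T}X)-\tau\}+(2A-1)(t_A+\omega_\alpha)\varepsilon_\alpha .
$$
When matching is feasible, rearranging as in Abadie and Imbens (2006) gives
$$
n^{-1/2}\Big(\sum_it_{A_i}\Big)\{\hat\tau(\alpha)-\tau\}=n^{-1/2}\sum_i\chi_\alpha(L_i)+N(\alpha)+\mathrm{Rem}(\alpha). \tag{2.1}
$$
Here $|\mathrm{Rem}(\alpha)|\le Cn^{-1/2}\sum_i\sum_{l\in\mathcal J(i)}|\alpha^{\rm T}(X_i-X_l)|$, and
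$$
N(\alpha)=n^{-1/2}\sum_i(2A_i-1)\kappa_i\varepsilon_{\alpha,i},\qquad \kappa_i=K_i/M-\omega_{\alpha,i}.
$$
We call $N(\alpha)$ the *matching noise*.

Omit the subscript $\alpha$ at $\alpha_0$. With $H=E[e(X)\{1-e(X)\}XX^{\rm T}]$ and $\gamma=E(\omega\varepsilon X)$, put
$$
\psi(L)=\pi^{-1}\big[\chi(L)-\gamma^{\rm T}H^{-1}X\{A-e(X)\}\big],\qquad
\sigma^2=\operatorname{var}(\psi),\qquad \nu=\pi^{-2}E\{v(\omega)\varepsilon^2\}. \tag{2.2}
$$
The full sample estimator has asymptotic variance $\sigma^2+\nu$; see Section S6. For the ACE in Example 1, this is the formula of Abadie and Imbens (2016), and $\sigma^2$ is the variance that He and Han (2023) obtain with diverging $M$.

## 3. Multiple Imputation Before Matching

Any components of $L$ may be missing. Let $R$ be the pattern and $Z=(L_R,R)$ the observed record. The pairs $(L_i,R_i)$ are independent and identically distributed (i.i.d.). The imputation model gives a density $q_\theta(\cdot\mid Z)$ for the missing components.

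**Step MI-1.** Independently for $j=1,\ldots,m$, draw $\theta^{(j)}$ from the posterior. Complete the records independently from $q_{\theta^{(j)}}(\cdot\mid Z_i)$. We call the result $L_1^{(j)},\ldots,L_n^{(j)}$ file $j$.

**Step MI-2.** In file $j$, compute the MLE $\hat\alpha_j$, the matching estimator $\hat\tau^{(j)}$ and a full sample variance estimate $\hat V^{(j)}$.

**Step MI-3.** Let $\hat\tau_{\rm MI}$ and $B_m$ be the mean and sample variance of the $\hat\tau^{(j)}$, and let $\bar V_m$ be the mean of the $\hat V^{(j)}$. Rubin's variance estimator is $\hat V_{\rm MI}=\bar V_m+(1+m^{-1})B_m$.

**Assumption 4 (Missing values affect the score).** The matrix $E[XX^{\rm T}1\{\operatorname{var}(\alpha_0^{\rm T}X\mid Z)>0\}]$ is nonsingular.

Thus the covariates are not collinear among records whose true score is not determined by the observed data. The incomplete confounders may be discrete or continuous.

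**Assumption 5 (Imputation model).**

(i) The true conditional density is $q_{\theta_0}$. The family $P(dz)\,q_\theta(\cdot\mid z)$ is differentiable in quadratic mean at $\theta_0$, with score function $S_{\rm mis}(L,R)$.

(ii) The posterior law of $n^{1/2}(\theta-\theta_0)$ is within $o_P(1)$ in total variation of
$$
\mathcal N\Big(\mathcal I_{\rm obs}^{-1}n^{-1/2}\sum_i\bar S(Z_i),\ \mathcal I_{\rm obs}^{-1}\Big),
$$
where the observed data score function $\bar S$ has mean zero and nonsingular covariance $\mathcal I_{\rm obs}$.

Part (ii) is the conclusion of the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). The assumption allows missingness at random as well as regular, identified models for missingness not at random.

## 4. Limit Theory and Inference for the MI Matching Estimator

### 4.1 The joint limit

Let $\bar\psi=E(\psi\mid Z)$ and $\Gamma=E(\psi S_{\rm mis})$, and define
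$$
V_\infty=\operatorname{var}(\bar\psi+\Gamma^{\rm T}\mathcal I_{\rm obs}^{-1}\bar S),\qquad
V_{\rm par}=\Gamma^{\rm T}\mathcal I_{\rm obs}^{-1}\Gamma,\qquad
V_{\rm mis}=E\{\operatorname{var}(\psi\mid Z)\}.
$$

**Theorem 1.** *Suppose Assumptions 1–5 hold, $m$ is fixed, and matching follows Example 1 or 2. Then*
$$
\{n^{1/2}(\hat\tau^{(j)}-\tau)\}_{j=1}^m\ \to\ (G_0+P_j+G_j+N_j)_{j=1}^m
$$
*in distribution. The $3m+1$ variables on the right are independent centred normals. The variances of $G_0$, $P_j$, $G_j$ and $N_j$ are $V_\infty$, $V_{\rm par}$, $V_{\rm mis}$ and $\nu$. In particular,*
$$
n^{1/2}(\hat\tau_{\rm MI}-\tau)\to\mathcal N(0,V_m),\qquad V_m=V_\infty+\frac{V_{\rm par}+V_{\rm mis}+\nu}{m}.
$$

The first three components are those that the theory of Wang and Robins (1998) and Robins and Wang (2000) gives for a linear statistic. The new assertion concerns $N_j$, the limit of $\pi^{-1}$ times the matching noise in file $j$. No part of this noise is shared between files.

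**Remark 1.** The martingale of Abadie and Imbens (2012) conditions on the matches and then reveals the residuals. That order is unavailable here, because the fitted scores depend on the residuals through the covariates and the imputations. We instead use the Doob martingale that reveals one record, together with all its imputations, at a time. Its last increments contribute little to the noise. The corresponding records nevertheless smooth the distribution of $(\hat\alpha_1,\ldots,\hat\alpha_m)$ enough for Fourier inversion.

### 4.2 The bias of Rubin's variance estimator

For fixed $m$, $n\hat V_{\rm MI}$ has a random limit. By its asymptotic bias we mean the mean of that limit minus the asymptotic variance of the pooled estimator. Put $V_\times=E(\bar\psi\bar S)^{\rm T}\mathcal I_{\rm obs}^{-1}\Gamma$.

**Corollary 1.** *Under the conditions of Theorem 1, let $m\ge2$, and suppose $n$ times the full sample variance estimator is consistent for $\sigma^2+\nu$ on complete samples. Then*
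$$
n\hat V_{\rm MI}\to\sigma^2+\nu+(1+m^{-1})(V_{\rm par}+V_{\rm mis}+\nu)\frac{\chi^2_{m-1}}{m-1}
$$
*in distribution, and its asymptotic bias is*
$$
2\nu+2(V_{\rm mis}-V_\times).
$$

The second term is the familiar effect of uncongeniality. It vanishes if $\psi$ is linear in $\bar S+S_{\rm mis}$. The first term depends on neither $m$, the imputation model, nor the amount of missing data.

### 4.3 Wild bootstrap for the MI matching estimator

The following procedure adapts the multiplier approach of Guan and Yang (2019). It requires no further imputation or matching.

**Step 1.** In each file, form strata of between $n^{3/4}$ and $2n^{3/4}$ records with consecutive fitted scores. Estimate $\mu_a$ by the mean outcome of group $a$ in each stratum. Substitute these estimates, $\hat\alpha_j$, $\hat\tau^{(j)}$ and sample means into (2.2). This gives values $\hat\psi_{ij}$ and an estimate $\hat\nu_j$. Let $\hat\nu$ be the mean of the $\hat\nu_j$.

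**Step 2.** Evaluate the score functions at a consistent observed data estimate $\hat\theta$. Compute
$$
\hat{\mathcal I}=\frac1n\sum_i\bar S_i\bar S_i^{\rm T},\qquad
\hat\Gamma=\frac1{nm}\sum_{i,j}\hat\psi_{ij}S_{\rm mis}(L_i^{(j)},R_i),\qquad
\hat\xi_i=\frac1m\sum_j\hat\psi_{ij}+\hat\Gamma^{\rm T}\hat{\mathcal I}^{-1}\bar S_i .
$$

**Step 3.** Draw independent standard normal $u_0,\ldots,u_n$ and set
$$
T^*=n^{-1/2}\sum_{i=1}^n u_i\hat\xi_i+u_0\{(\hat\Gamma^{\rm T}\hat{\mathcal I}^{-1}\hat\Gamma+\hat\nu)/m\}^{1/2}.
$$

**Theorem 2.** *Suppose the conditions of Theorem 1 hold and $V_m>0$. Suppose both score functions are continuous in $\theta$, with square-integrable envelopes near $\theta_0$. Then the conditional variance $\hat V_m$ of $T^*$ converges in probability to $V_m$, and*
$$
\sup_x\big|P(T^*\le x\mid\text{data and imputations})-P\{n^{1/2}(\hat\tau_{\rm MI}-\tau)\le x\}\big|\to0
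$$
*in probability. Normal intervals with standard error $(\hat V_m/n)^{1/2}$ have asymptotically nominal coverage for every fixed $m\ge1$.*

**Remark 2.** All records in a file share one draw of $\theta$, and independent multipliers on records do not reproduce its effect. The resulting term $V_{\rm par}/m$ is absent from the bootstrap of Guan and Yang (2019). Step 3 restores it through $u_0$.

## 5. Extensions

### 5.1 Very few incomplete records

Suppose now that only $n_0$ records, chosen independently of the data, are exposed to the missingness mechanism. All others are complete.

**Theorem 3.** *Let $n_0\to\infty$ with $n_0=O(n^a)$ for some $a<1$. Suppose Assumptions 1–4 and 5(i) hold, $m$ is fixed, and matching follows Example 1 or 2. Suppose the posterior law of $n^{1/2}(\theta-\theta_0)$ is within $o_P(1)$ in total variation of a normal law with $O_P(1)$ mean and fixed nonsingular covariance. Then*
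$$
\{n^{1/2}(\hat\tau^{(j)}-\tau)\}_{j=1}^m\to(G+N_j)_{j=1}^m,
$$
*where $G\sim\mathcal N(0,\sigma^2)$ and $N_j\sim\mathcal N(0,\nu)$ are all independent.*

With $m\ge2$ and a consistent full sample variance estimator, we obtain the following comparison.

| Quantity | Value |
|---|---|
| Asymptotic variance with no missing data | $\sigma^2+\nu$ |
| Asymptotic variance of the MI estimator | $\sigma^2+\nu/m$ |
| Mean of the limit of $n\hat V_{\rm MI}$ | $\sigma^2+(2+1/m)\nu$ |

If $\nu>0$, deleting and imputing a confounder in as few as $\log\log n$ records improves the estimator to first order. Rubin's rule reports a loss of precision instead.

**Example 3.** Let $X$ consist of a constant and two independent uniform variables $X_{[1]},X_{[2]}$ on $[0,1]$. For $b>0$, take $e(X)=\Lambda\{b(X_{[1]}+X_{[2]})\}$ and $Y(0)=Y(1)=X_{[1]}-X_{[2]}+bU$, with $U$ an independent standard normal. Consider the ACE in Example 1, with $X_{[1]}$ deleted from $n_0$ records.

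Assumption 3 holds because the endpoints of a slice of the square are Lipschitz in $s$, uniformly near $\alpha_0$. By symmetry, $\mu_0=\mu_1=0$, so $\chi=(A-e)Y/\{e(1-e)\}$. Also $\gamma=E\{\chi X(A-e)\}$, so $\psi$ is the least squares residual of $\chi$ on $X(A-e)$. As $b\to0$,
$$
\sigma^2\le E\{\chi-4(X_{[1]}-X_{[2]})(A-e)\}^2\to0,\qquad \nu\to1/(4M).
$$
The ratio of the last two rows of the table tends to $2m+1$, its largest possible value.

### 5.2 Nested imputation

Return to the setting of Theorem 1, and create $r\ge2$ files from each of $m\ge2$ parameter draws. Let $\bar V$ be the mean full sample variance estimate, $\bar w$ the mean within-nest sample variance of the estimates, and $B$ the sample variance of the nest means. The rule of Reiter (2008) is $\bar V-(1+r^{-1})\bar w+(1+m^{-1})B$.

**Corollary 2.** *Under the conditions of Corollary 1, the mean of the $mr$ estimates is asymptotically normal with variance $V_\infty+V_{\rm par}/m+(V_{\rm mis}+\nu)/(mr)$. The asymptotic bias of $n$ times Reiter's estimator is $-2V_\times$.*

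Reiter's rule thus removes the term $2\nu$ exactly, which agrees with the findings of Ségalas et al. (2023). It can still be biased. If $\psi$ is linear in $\bar S+S_{\rm mis}$, it understates the variance by $2V_{\rm mis}$.

## 6. Conclusion

Under our assumptions, every imputation draws the matching noise anew. This determines the variance of the pooled estimator and the biases of the two combining rules, and it leads to valid inference with a fixed number of imputations.

Several cases are not covered. With one continuous confounder, as in the application of Guan and Yang (2019), complete records with the same discrete covariates keep their order after a refit. We then expect part of the noise to be shared. We expect the same when only outcomes are missing or when matching uses the covariates directly. We have not treated misspecified models or chained equations, and we have not studied finite sample accuracy.

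## Supplementary Material: Proofs

Write $W_i=(Z_i,L_i^{(1)},\ldots,L_i^{(m)})$. Let $Q$ be the law obtained by imputing every file from $q_{\theta_0}$. Under $Q$, the $W_i$ are i.i.d. and each file is a sample from the true law of $L$. Given the pattern, the observed coordinates of $W$ and all its imputed coordinates have a joint density with respect to the corresponding product measure.

Sections S1–S5 work under $Q$. Constants $C$ and $c$ may change from line to line. We use jointly measurable versions of conditional expectations indexed by $\alpha$. On the event, of vanishing probability, that an MLE does not exist in $\mathcal A$, we replace it by $\alpha_0$.

We use three preliminary facts.

**(F1)** Suppose $C^1$ maps $\Phi_n$ into $\mathbb R^d$ converge to $\Phi$ locally uniformly, together with their derivatives. If a finite absolutely continuous measure is concentrated where $D\Phi$ has rank $d$, its images under $\Phi_n$ converge in total variation to its image under $\Phi$. That image is absolutely continuous.

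To see this, append coordinates locally so that $\Phi$, and eventually $\Phi_n$, are diffeomorphisms. Change variables for continuous densities, and approximate general densities in $L^1$. Results of this kind are classical (Davydov, Lifshits and Smorodina, 1998).

**(F2)** Prokhorov's theorem states that normalized sums of centred i.i.d. vectors with finite variance converge to the normal law in total variation, provided some partial sum has a nonzero absolutely continuous component. See Bally and Caramellino (2016) for the multivariate form.

**(F3)** As $\alpha\to\alpha_0$, $\mu_{a,\alpha}(\alpha^{\rm T}x)\to\mu_a(\alpha_0^{\rm T}x)$ uniformly on the support of $X$.

Indeed, the functions $\mu_{a,\alpha}$ can be taken uniformly bounded and Lipschitz. Every sequence then has a subsequence converging locally uniformly to some $\mu$. Passing to the limit gives $E[1(A=a)\{Y-\mu(\alpha_0^{\rm T}X)\}f(\alpha_0^{\rm T}X)]=0$ for bounded continuous $f$. This identifies $\mu$ with $\mu_a$ on the support.

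### S1. Matching is local

Rank the records by their scores, assumed distinct. A *run* is a set of consecutively ranked records. In Example 2, call a control a *barrier* if every run containing it has more controls than treated records.

Call record $i$ *$r$-shielded* if the following holds on each side of $i$ that has at least $r$ records. The nearest $r$ records on that side contain $M$ members of each group in Example 1, or a barrier in Example 2. This property depends only on the ranking and the treatments.

**Lemma S1.**

*(a) If $i$ is $r$-shielded, every match involving $i$ joins it to a record within $r$ ranks. Moreover, $K_i$ is unchanged if matching is carried out within any run containing all records within $r$ ranks of $i$.*

*(b) For any ranking determined by the covariates,*
$$
P(i\text{ is not }r\text{-shielded}\mid X_1,\ldots,X_n,A_i)\le C\exp(-cr^{1/2}).
$$

*Proof.* Consider Example 1. The matches of $i$ are among the first $M$ records of the other group on each side. Whether another record uses $i$ is determined by the first $M$ records of $i$'s own group on each side, and no record beyond them uses $i$. This proves (a). Part (b) is a binomial tail bound, since $e(X)$ is bounded away from zero and one.

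In Example 2, no pair straddles a control that remains unused. Greedy matching would have preferred that control, and an optimal matching would be improved by it.

Suppose a barrier were used. Take the largest run containing it and no unused control. Every control in this run has its partner in the run, which contradicts the definition of a barrier. Hence barriers are unused and no pair crosses one. Each algorithm therefore acts separately on the segments between barriers. A barrier remains one in any run containing it, so (a) follows.

For (b), give controls the sign $+1$ and treated records the sign $-1$. Given the covariates, these signs dominate part of a two-sided i.i.d. sequence with positive mean. Being a barrier is an increasing property of the signs, so it suffices to consider that sequence. A given position in it is a barrier with probability $c_0>0$, since a random walk with positive drift stays nonnegative with positive probability.

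Put $h=\lfloor r^{1/2}\rfloor$, and choose $\lfloor h/3\rfloor$ of the $r$ positions, spaced $2h$ apart. Independently and with probability at least $c_0$, each satisfies the barrier condition for all runs of length at most $h$. By Hoeffding's inequality, the probability that some longer run through a chosen position has nonpositive sum is at most $h\sum_{k>h}ke^{-ck}$. These bounds give (b). Conditioning on $A_i$ costs only a constant factor. ∎

In particular, all moments of $K_i$ given the covariates and $A_i$ are bounded, uniformly in $n$ and $\alpha$.

### S2. Truncation and moments of the noise

Fix an integer $\ell\le n$. Cut the line into $\lceil n/\ell\rceil$ intervals, called cells, of equal probability under the law of $\alpha^{\rm T}X$. The *window* of a cell consists of that cell and its neighbours.

Define $\kappa_i^\ell$ as $\kappa_i$, but match only within the window of record $i$. Set it to zero if that window contains more than $6\ell$ records. Put
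$$
\varepsilon^\ell=\varepsilon_\alpha1(|\varepsilon_\alpha|\le\ell)-E\{\varepsilon_\alpha1(|\varepsilon_\alpha|\le\ell)\mid A,\alpha^{\rm T}X\},\qquad
N^\ell(\alpha)=n^{-1/2}\sum_i(2A_i-1)\kappa_i^\ell\varepsilon_i^\ell .
$$
By Assumption 1, the centring term is uniformly $O(\ell^{-q})$ for every $q$. Given all treatments and scores, the summands of $N$ are independent and centred. The same holds for $N^\ell$ and $N-N^\ell$. From now on, $N_j(\alpha)$ and $N_j^\ell(\alpha)$ denote these statistics in file $j$.

Let $\Delta_i$ denote the change caused by replacing $W_i$ with an independent copy $W_i'$. Write $w\sim_jw'$ if the cells of two records in file $j$ are at most two apart. Each cell contributes at most $C\ell^3n^{-1/2}$ to $N_j^\ell$, and its contribution depends only on its window. Hence, for every $\alpha$ and every configuration,
$$
|\Delta_iN_j^\ell|\le C\ell^3n^{-1/2}. \tag{S1}
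$$
For $i\ne l$, we also have
$$
\Delta_i\Delta_lN_j^\ell=0\quad\text{unless }w\sim_jw'\text{ for some }w\in\{W_i,W_i'\},\ w'\in\{W_l,W_l'\}. \tag{S2}
$$
Finally, $P(W\sim_jw)\le5\ell/n$ for every $w$.

**Lemma S2.**

*(a) As $\ell\to\infty$, $\sup_{n\ge\ell,\,\alpha\in\mathcal A}\|N(\alpha)-N^\ell(\alpha)\|_2\to0$.*

*(b) Let $\ell=\lfloor n^\delta\rfloor$ with $0<\delta<1/2$. Then $N(\alpha)-N^\ell(\alpha)$ and $\mathrm{Rem}(\alpha)$ are $o_P(1)$, uniformly over those $\alpha\in\mathcal A$ that give distinct scores.*

*(c) For deterministic $\alpha_n\to\alpha_0$, $\operatorname{var}\{N(\alpha_n)\}\to\pi^2\nu$ and $\sum_iE[E\{N(\alpha_n)\mid W_i\}^2]\to0$.*

*Proof.* (a) By orthogonality, the squared norm is $n^{-1}\sum_iE(\kappa_i\varepsilon_{\alpha,i}-\kappa_i^\ell\varepsilon_i^\ell)^2$. We have $\kappa_i=\kappa_i^\ell$ if $i$ is $\lfloor\ell/4\rfloor$-shielded and each cell in its window contains between $\ell/4$ and $2\ell$ records. This fails with probability at most $C\exp(-c\ell^{1/2})$. The moment bounds and Hölder's inequality give (a).

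(b) Slabs $\{x:\alpha^{\rm T}x\in I\}$, with $I$ an interval, form a Vapnik–Chervonenkis class. Let $P_n$ be the empirical measure. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives, with probability tending to one,
$$
|P_nD-PD|\le C\{\max(P_nD,PD)\log n/n\}^{1/2}\quad\text{for all slabs }D.
$$
Thus all cells, for all $\alpha$, contain between $\ell/4$ and $2\ell$ records.

The hyperplanes $\alpha^{\rm T}(X_i-X_l)=0$ produce at most $n^{2p}$ rankings. By Lemma S1(b) and a union bound, with probability tending to one every record is $\lfloor\ell/4\rfloor$-shielded in every ranking. Also $\max_i\sup_\alpha|\varepsilon_{\alpha,i}|\le\ell$ with probability tending to one.

On these events, $N-N^\ell$ consists of the centring terms and is $O(n^{1/2}\ell^{1-q})$ for every $q$. At most $2M\ell$ matches cross any gap between consecutive scores. The scores are bounded, so $\mathrm{Rem}=O(\ell n^{-1/2})$.

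(c) Write $s_i=\alpha_n^{\rm T}X_i$. Conditional centring gives
$$
E(N\mid W_i)=n^{-1/2}(2A_i-1)E(\kappa_i\mid A_i,s_i)\varepsilon_{\alpha_n,i},\qquad
\operatorname{var}(N)=E\{E(\kappa_1^2\mid A_1,s_1)\varepsilon_{\alpha_n,1}^2\}.
$$
The conditional law of $K_i$ does not depend on $i$, because greedy matching does not use the labels of controls. By (F3) and the moment bounds, it suffices to prove
$$
E(\kappa_1\mid A_1,s_1)\to0,\qquad E(\kappa_1^2\mid A_1,s_1)-v(\omega_{\alpha_n,1})\to0 \tag{S3}
$$
in probability.

Work on the scale on which distance is measured. Let $f_{a,n}$ and $f_a$ be the subdensities of the score on $\{A=a\}$ at $\alpha_n$ and $\alpha_0$. Applying (F1) conditionally on the coordinates other than $X_{[1]}$ gives $f_{a,n}\to f_a$ in $L^1$. Translation is continuous in $L^1$, so for each $T$,
$$
\int\!\!\int_{-T}^T|f_{a,n}(s+x/n)-f_a(s)|\,dx\,ds\to0.
$$
Given $(A_1,s_1)$, the points $n(s_l-s_1)$, $l\neq1$, in $[-T,T]$ therefore approach two independent Poisson processes with rates $f_0(s_1)$ and $f_1(s_1)$. The approximation holds in total variation, in probability. Their labels are in uniformly random order. Lemma S1, which also applies to the Poisson processes, allows $T\to\infty$ and gives uniform integrability. We may thus compute the moments in the Poisson model, where $t_{1-a}f_{1-a}/f_a=\omega$.

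In Example 1, let $x_{-M}$ and $x_M$ be the $M$th own-group neighbours of a point at zero. That point is used by the records to be matched that lie in $(x_{-M}/2,x_M/2)$. As in Abadie and Imbens (2006), $K$ is therefore Poisson with random mean $\omega G/2$, where $G\sim\mathrm{Gamma}(2M,1)$. Its mean is $M\omega$ and its variance is $M\omega+M\omega^2/2$.

In Example 2, used controls and treated records are equally numerous between barriers. By the ergodic theorem, a control is used with probability $f_1/f_0=\omega$. So $K$ is Bernoulli with mean $\omega$. This proves (S3) in both examples. ∎

### S3. Decorrelation between files

The next lemma does not use Assumption 4.

**Lemma S3.** *Let $j\ne k$. Let $\alpha,\alpha'\to\alpha_0$ be deterministic sequences whose first two coordinates satisfy*
$$
n|\alpha_1\alpha_2'-\alpha_2\alpha_1'|\to\infty. \tag{S4}
$$
*Then $\operatorname{cov}\{N_j(\alpha),N_k(\alpha')\}\to0$.*

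*Proof.* Fix $\ell$, and form the cells of files $j$ and $k$ at $\alpha$ and $\alpha'$. We first show that independent records satisfy
$$
P(W\sim_jW',\ W\sim_kW')=o(n^{-1}). \tag{S5}
$$

Take the factors of the dominating measure to be probability measures, uniform on a bounded interval for the two continuous covariates. Intersect all cells with a bounded interval containing the scores. Given $D>0$, call $W$ regular if its density is at most $D$ and, in both files, the five cells around it have total length at most $D/n$.

At most $Cn/D$ cells violate the length condition, and their total probability is at most $C\ell/D$. For any $\eta>0$, we can therefore choose $D$ so that $W$ is irregular with probability at most $\eta$, for all $n$. Irregular $W$ contribute at most $5\eta\ell/n$ to (S5).

Fix $W'$. For regular $W$, the event in (S5) confines $(\alpha^{\rm T}X^{(j)},\alpha'^{\rm T}X^{(k)})$ to a square of side $2D/n$. There are two cases.

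If both continuous covariates are observed, integrate over them first. The linear map has determinant $\alpha_1\alpha_2'-\alpha_2\alpha_1'$, so the probability is at most $CD^3n^{-2}/|\alpha_1\alpha_2'-\alpha_2\alpha_1'|=o(n^{-1})$.

If one of them is missing, integrate first over its two imputed values in files $j$ and $k$. The determinant is now bounded away from zero, so the probability is $O(n^{-2})$. Letting $\eta\to0$ proves (S5).

Now put $F=N_j^\ell(\alpha)$ and $G=N_k^\ell(\alpha')$, and let $E_i$ integrate out $W_i$. In the Hoeffding decomposition, group the components of order at least two by their two smallest indices. This gives
$$
\operatorname{cov}(F,G)=\sum_iE\{E(F\mid W_i)E(G\mid W_i)\}+\sum_{i<l}E(F_{il}G_{il}),
$$
where
$$
F_{il}=\Big(\prod_{h<l,\ h\ne i}E_h\Big)(1-E_i)(1-E_l)F
$$
and $G_{il}$ is defined likewise. By (S1) and (S2),
$$
|F_{il}|\le C_\ell n^{-1/2}\{1(W_i\sim_jW_l)+n^{-1}\},
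$$
and similarly for $G_{il}$ with $\sim_k$. The second sum therefore tends to zero by (S5).

By Lemma S2(c) and the Cauchy–Schwarz inequality, the first sum is at most $\|F-N_j(\alpha)\|_2\|G-N_k(\alpha')\|_2+o(1)$ in absolute value. Let $\ell\to\infty$ and apply Lemma S2(a). ∎

### S4. Smoothing the fitted coefficients

Put $d=mp$. Stack the vectors $n(\hat\alpha_j-\alpha_0)$ into $T_n\in\mathbb R^d$. Stack the vectors $H^{-1}X^{(j)}\{A^{(j)}-e(X^{(j)})\}$ into the bounded, centred vector $g(W)$, and let $\Sigma=\operatorname{var}(g)$.

**Lemma S4.** *The matrix $\Sigma$ is nonsingular. If $k\to\infty$ and $k\le n/2$, the total variation distance between the laws of*
$$
(W_1,\ldots,W_{n-k},\,T_n)\quad\text{and}\quad\Big(W_1,\ldots,W_{n-k},\ \sum_{i\le n-k}g(W_i)+k^{1/2}\xi\Big)
$$
*tends to zero, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of the records. With probability tending to one, no file has tied fitted scores.*

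*Proof.* Let $Dg$ be the derivative of $g$ with respect to the values of $X_{[1]}$ in $W$. There is one such value if $X_{[1]}$ is observed, and there are $m$ otherwise. We first show that $\lambda^{\rm T}Dg=0$ almost surely implies $\lambda=0$.

Split $\lambda$ into blocks $\lambda_j$ and put $b_j=H^{-1}\lambda_j$. The contribution of file $j$ to the derivative is
$$
b_{j,1}\{A^{(j)}-\Lambda(\alpha_0^{\rm T}X^{(j)})\}-\alpha_{0,1}\,b_j^{\rm T}X^{(j)}\,\Lambda'(\alpha_0^{\rm T}X^{(j)}).
$$
If $X_{[1]}$ is missing, each contribution vanishes almost surely. If it is observed, their sum does. The differentiated variable has a conditional density given the others, so these identities extend to identities of meromorphic functions of that variable.

The $j$th contribution has a double pole at each pole of $\Lambda(\alpha_0^{\rm T}X^{(j)})$, unless $b_j^{\rm T}X^{(j)}$ vanishes there. These poles are not real, and a real affine function with a nonreal zero vanishes identically. Files with different true scores have different poles. Hence $b_j^{\rm T}X^{(j)}=0$ almost surely on the event that the true score in file $j$ differs from those in all other files.

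Given $(Z,L^{(j)})$, this event has positive probability whenever $\operatorname{var}(\alpha_0^{\rm T}X\mid Z)>0$. Assumption 4 now gives $b_j=0$, as required.

It follows that a new record enlarges any proper span of columns of $Dg$ with positive probability. So the derivative of $F_r=\sum_{i>n-r}g(W_i)$ has rank $d$ with positive probability when $r=d$, and with probability tending to one as $r\to\infty$. By (F1), $F_d$ has an absolutely continuous component. Thus $\Sigma$ is nonsingular and (F2) applies to $g$.

Fix $r$, and let $T_n^-$ be defined as $T_n$ using MLEs from the first $n-r$ records. Almost surely, these MLEs converge to $\alpha_0$ and their empirical information matrices converge to $H$. Apply the implicit function theorem to the likelihood equations. As a function of the values of $X_{[1]}$ in the last $r$ records, $T_n-T_n^-$ converges to $F_r$ together with its derivative, uniformly on bounded sets.

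Apply (F1) conditionally on all other coordinates. Given the first $n-r$ records, the total variation distance between $T_n-T_n^-$ and $F_r$ is at most $P\{\operatorname{rank}(DF_r)<d\}+o_P(1)$.

A second-order expansion of the likelihood equations gives $T_n^-=\sum_{i\le n-r}g(W_i)+O_P(1)$. The asymptotic tightness bound does not depend on $r$. By (F2), a bounded shift changes the law of $F_r$ by an amount in total variation that vanishes as $r\to\infty$.

Let $n\to\infty$ and then $r\to\infty$. Since eventually $k\ge r$, we may replace $T_n$ in total variation by $\sum_{i\le n}g(W_i)$, jointly with $W_1,\ldots,W_{n-k}$. Applying (F2) to the last $k$ terms proves the approximation.

The approximating coefficients have a conditional density, so they almost surely give distinct scores to the first $n-k$ records. The same argument applies with any block in place of the last one. Every pair of records avoids one of three disjoint blocks, which proves the assertion about ties. ∎

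### S5. The noise at the fitted coefficients

We need a martingale central limit theorem with a rate. Controlling normal approximation by second differences follows the idea of Chatterjee (2008).

**Lemma S5.** *Let $F$ be a centred function of independent $W_1,\ldots,W_n$, with $|\Delta_iF|\le\delta$. Suppose that, for $l\ne i$, the integral of $|\Delta_i\Delta_lF|$ over $(W_i,W_i')$ is always at most $\delta\zeta/n$. Then $F_k=E(F\mid W_1,\ldots,W_k)$ satisfies*
$$
\big|Ee^{\mathrm iF_k}-e^{-\operatorname{var}(F_k)/2}\big|\le C(n^{1/2}\delta^2\zeta+n\delta^3).
$$

*Proof.* We may assume $\delta\le1$. The martingale differences $D_i=F_i-F_{i-1}=E(\Delta_iF\mid W_1,\ldots,W_i)$ are bounded by $\delta$. Put $v_i=E(D_i^2\mid W_1,\ldots,W_{i-1})$.

Replacing one earlier record changes $v_i$ by at most $2\delta^2\zeta/n$. The Efron–Stein inequality gives $E|v_i-Ev_i|\le C\delta^2\zeta n^{-1/2}$. Taylor expansion now yields
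$$
\big|Ee^{\mathrm iF_i}-e^{-Ev_i/2}Ee^{\mathrm iF_{i-1}}\big|\le C(\delta^2\zeta n^{-1/2}+\delta^3).
$$
Iterate, using $\sum_{i\le k}Ev_i=\operatorname{var}(F_k)$. ∎

**Proposition S1.** *Under $Q$ and Assumptions 1–4, the vector $\{N_j(\hat\alpha_j)\}_{j\le m}$ converges to $\mathcal N(0,\pi^2\nu I_m)$. It is asymptotically independent of $n^{-1/2}\sum_ib(W_i)$ for every centred, square-integrable vector function $b$.*

*Proof.* By the Cramér–Wold device and $L^2$ approximation, take $b$ scalar and bounded. Fix $0<\beta\le1/\{2(d+3)\}$ and put
$$
k_0=\lfloor\log n\rfloor,\qquad k=\lfloor n^{1-\beta}\rfloor,\qquad \ell=\lfloor n^{\beta/7}\rfloor,\qquad \rho=(k/n)^{1/2}.
$$
For each fixed $\alpha$, obtain $N_j^\circ(\alpha)$ and $\tilde N_j(\alpha)$ by integrating the last $k_0$ and the last $k$ records, respectively, out of $N_j^\ell(\alpha)$. Set both to zero outside $\mathcal A$.

*Step 1: removing $k_0$ records.* By (S1), $\sup_\alpha|N_j^\ell-N_j^\circ|\le Ck_0\ell^3n^{-1/2}\to0$. Lemma S2(b) and the absence of ties give
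$$
N_j(\hat\alpha_j)=N_j^\circ(\hat\alpha_j)+o_P(1).
$$

*Step 2: removing $k$ records.* For fixed $\alpha$, $N_j^\circ-\tilde N_j$ is a sum of at most $k$ martingale differences bounded as in (S1). Azuma's inequality gives
$$
P\{|N_j^\circ(\alpha)-\tilde N_j(\alpha)|>\eta\}\le2\exp(-c\eta^2n^{\beta/7}).
$$
This event involves only the first $n-k_0$ records. By Lemma S4 with $k_0$, we may replace the fitted coefficients by a vector whose conditional density given those records is at most $Cn^d$. The probability of the event at $\hat\alpha_j$ is thus at most $o(1)+Cn^d\exp(-c\eta^2n^{\beta/7})$. Therefore
$$
N_j(\hat\alpha_j)=\tilde N_j(\hat\alpha_j)+o_P(1).
$$

*Step 3: Gaussian smoothing.* Put $U=n^{-1/2}\sum_{i\le n-k}g(W_i)$ and $B=n^{-1/2}\sum_{i\le n-k}b(W_i)$. The terms omitted from $B$ sum to $o_P(1)$. For $u\in\mathbb R^m$ and $h=(h_1,\ldots,h_m)\in\mathbb R^d$, define
$$
\Theta(h)=\sum_ju_j\tilde N_j(\alpha_0+n^{-1/2}h_j)+B.
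$$
By Lemma S4 with $k$, it remains to find the limit of
$$
Ee^{\mathrm i\Theta(U+\rho\xi)}=\int J_n(h)\,dh,\qquad J_n(h)=E\{e^{\mathrm i\Theta(h)}\phi_{\rho^2\Sigma}(h-U)\},
$$
where $\phi_V$ is the $\mathcal N(0,V)$ density.

*Step 4: Fourier inversion.* As in classical conditional limit theorems (Holst, 1981), write
$$
J_n(h)=c_d\int e^{-\mathrm i\lambda^{\rm T}h-\rho^2\lambda^{\rm T}\Sigma\lambda/2}\,Ee^{\mathrm i\{\Theta(h)+\lambda^{\rm T}U\}}\,d\lambda, \tag{S6}
$$
where $c_d$ is the inversion constant. By (S1) and (S2), Lemma S5 applies to $\Theta(h)+\lambda^{\rm T}U$ with $\delta=C(\ell^3+|\lambda|)n^{-1/2}$ and $\zeta=C\ell$. Replacing the expectation in (S6) by $\exp[-\operatorname{var}\{\Theta(h)+\lambda^{\rm T}U\}/2]$ therefore causes an error of at most
$$
Cn^{-1/2}\int(\ell^3+|\lambda|)^3e^{-c\rho^2|\lambda|^2}d\lambda\le Cn^{-1/2}\rho^{-d-3}=O(n^{-1/4}).
$$

We next identify the variance. At deterministic coefficients, $\|\tilde N_j-N_j\|_2\to0$, by Lemma S2(a) and $k\ell^6/n\to0$. For almost every $h$, each pair of vectors $\alpha_0+n^{-1/2}h_j$ has a determinant in (S4) of exact order $n^{-1/2}$. Lemmas S2(c) and S3 then give
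$$
\operatorname{var}\{\Theta(h)+\lambda^{\rm T}U\}\to\pi^2\nu|u|^2+\operatorname{var}(b+\lambda^{\rm T}g).
$$
The left side is at least $c|\lambda|^2-C$, so dominated convergence applies to the Gaussian version of (S6). Let $(B_\infty,U_\infty)$ be centred normal with the covariance of $(b,g)$. For almost every $h$,
$$
J_n(h)\to e^{-\pi^2\nu|u|^2/2}\,E(e^{\mathrm iB_\infty}\mid U_\infty=h)\,\phi_\Sigma(h).
$$

Finally, $|J_n|$ is bounded by the density of $U+\rho\xi$. The case $u=0$, $b=0$ shows that this density converges to $\phi_\Sigma$ almost everywhere, and hence in $L^1$. We may therefore integrate over $h$. The limit is $e^{-\pi^2\nu|u|^2/2}Ee^{\mathrm iB_\infty}$, as required. ∎

### S6. Proofs of the main results

**Proof of Theorem 1.** We first expand the estimator under $Q$. Uniformly bounded Lipschitz functions on an interval have supremum-norm entropy $O(1/\eta)$ at radius $\eta$. The class $\{\chi_\alpha:\alpha\in\mathcal A\}$ therefore has $L^2$ bracketing entropy $O(1/\eta)$ and is Donsker. It is $L^2$-continuous at $\alpha_0$ by (F3).

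For each treatment level, $P(A=a\mid X)(t_a+\omega)=E(t_A\mid X)$, with $\omega$ evaluated at $A=a$. So replacing $\omega_\alpha$ by $\omega$ in $\chi_\alpha$ makes its mean exactly zero. It follows that
$$
E\chi_\alpha=E\{(2A-1)(\omega_\alpha-\omega)\varepsilon_\alpha\}=-\gamma^{\rm T}(\alpha-\alpha_0)+o(|\alpha-\alpha_0|).
$$
Combine this with (2.1), Lemma S2(b), stochastic equicontinuity and the expansion of the MLE. We obtain
$$
n^{1/2}(\hat\tau^{(j)}-\tau)=n^{-1/2}\sum_i\psi(L_i^{(j)})+\pi^{-1}N_j(\hat\alpha_j)+o_P(1). \tag{S7}
$$
A file under $Q$ is a complete sample, so Proposition S1 gives the full sample variance $\sigma^2+\nu$.

Let $(\bar G_n,S_n)$ be the normalized sum of $(\bar\psi,\bar S)$. Let $(G_{nj},S_{nj})$ be that of $(\psi-\bar\psi,S_{\rm mis})$ in file $j$. These $m+1$ blocks are uncorrelated. By Proposition S1, the blocks and the $m$ noises converge jointly to mutually independent normal vectors. We denote the limits of the blocks by dropping $n$.

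We now pass to the actual imputations. Put $h_j=n^{1/2}(\theta^{(j)}-\theta_0)$. By Assumption 5(ii), we may replace the posterior by its normal approximation. Extend $Q$ by making the $h_j$ independent standard normal vectors. Quadratic mean differentiability gives local asymptotic normality (van der Vaart, 1998, Theorem 7.2). The likelihood ratio with respect to the extended $Q$ is therefore
$$
\prod_{j=1}^m\frac{\phi_{\mathcal I_{\rm obs}^{-1}}(h_j-\mathcal I_{\rm obs}^{-1}S_n)}{\phi_I(h_j)}
\exp\Big\{h_j^{\rm T}S_{nj}-\tfrac12h_j^{\rm T}\operatorname{var}(S_{\rm mis})h_j+o_P(1)\Big\}.
$$

Its limit has mean one. By Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6), the imputation law is contiguous to $Q$. Its limit law is obtained by weighting the limit under $Q$ with this ratio.

The weighting leaves $(\bar G,S)$ unchanged. It leaves the noises unchanged and independent of everything else. It makes $h_j=\mathcal I_{\rm obs}^{-1}S+\eta_j$ with independent $\eta_j\sim\mathcal N(0,\mathcal I_{\rm obs}^{-1})$, and it shifts $G_j$ by $\Gamma^{\rm T}h_j$. The expansion (S7) persists by contiguity. Taking $G_0=\bar G+\Gamma^{\rm T}\mathcal I_{\rm obs}^{-1}S$ and $P_j=\Gamma^{\rm T}\eta_j$ proves the theorem. ∎

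**Proof of Corollaries 1 and 2.** Contiguity gives $n\hat V^{(j)}\to\sigma^2+\nu$ in probability. Theorem 1 gives the chi-squared limit of $nB_m$. The bias of Rubin's estimator is thus
$$
\sigma^2+\nu+V_{\rm par}+V_{\rm mis}+\nu-V_\infty.
$$
Substitute $\sigma^2=\operatorname{var}(\bar\psi)+V_{\rm mis}$ and $V_\infty=\operatorname{var}(\bar\psi)+V_{\rm par}+2V_\times$ to obtain Corollary 1.

For nested imputation, repeat the proof of Theorem 1 with $mr$ files, using one $h_j$ for each nest. The limits are $G_0+P_j+G_{jk}+N_{jk}$, with independent components. Put $w=V_{\rm mis}+\nu$. The limit of $n$ times Reiter's estimator has mean
$$
\sigma^2+\nu-(1+r^{-1})w+(1+m^{-1})(V_{\rm par}+w/r)=\operatorname{var}(\bar\psi)+V_{\rm par}+(V_{\rm par}+w/r)/m.
$$
Subtracting $V_\infty+(V_{\rm par}+w/r)/m$ leaves $-2V_\times$. ∎

**Proof of Theorem 2.** By contiguity, it suffices to prove consistency under $Q$. Uniformly over slabs $D$, the empirical means of $1(X\in D,A=a)$ and $Y1(X\in D,A=a)$ have error $O_P(n^{-1/2})$. Each stratum is a slab of empirical mass at least $n^{-1/4}$. Uniformly over strata, the estimate of $\mu_a$ is thus within $O_P(n^{-1/4})$ of a weighted average of $\mu_{a,\hat\alpha_j}$ over the stratum's score interval.

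These intervals have bounded total length, and each contains a fraction at most $2n^{-1/4}$ of the records. Assumption 3 and (F3) show that the estimates of $\mu_a$ are consistent in empirical mean square. Consequently,
$$
\hat\nu\to\nu,\qquad n^{-1}\sum_i\{\hat\psi_{ij}-\psi(L_i^{(j)})\}^2\to0
$$
in probability.

Continuity and the envelope condition give the same mean square consistency for the score functions. Hence $\hat\Gamma\to\Gamma$, $\hat{\mathcal I}\to\mathcal I_{\rm obs}$ and $n^{-1}\sum_i\hat\xi_i^2\to V_\infty+V_{\rm mis}/m$. Thus $\hat V_m\to V_m$. Since $T^*$ is conditionally normal, Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Fix $h_1,\ldots,h_m$. The squared Hellinger distance between imputation at $\theta_0+n^{-1/2}h_j$ and imputation at $\theta_0$ is $O(n_0/n)\to0$, by Assumption 5(i). The normal approximation to the posterior is tight and has a bounded density. Integrating over bounded sets of $h_j$ shows that the actual law of the files and $Q$ merge in total variation. We may therefore work under $Q$.

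Each file is again a complete sample, so (S7) holds. Its linear terms differ between files by $O_P\{(n_0/n)^{1/2}\}$. It remains to prove Proposition S1 for this design, with the linear term of the first file as the linear statistic.

Reveal the $n_0$ exposed records last. This does not alter the labels used by greedy matching. Choose $\beta$ as before with also $\beta<1-a$, so that $n_0=o(k)$. Take $k_0=\min(\lfloor n_0/3\rfloor,\lfloor\log n\rfloor)$.

The proof of Lemma S4 uses Assumption 4 only for the records that supply the smoothing. From the other records it needs only the consistency and expansion of the MLE in each file. It therefore applies to blocks of $k_0$ exposed records, and Steps 1 and 2 are unchanged.

In Step 3, that proof again replaces $T_n$ by $\sum_ig(W_i)$. Apply (F2) separately to the $n_0$ exposed records and to the other $k-n_0$ removed records. The latter contribute the same $p$-vector to every file. That vector satisfies the condition of (F2), because it has the law of one block of $g$ for an exposed record. The fitted coefficients can thus be replaced by
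$$
\alpha_0+n^{-1/2}(U+\rho\xi')+n_0^{1/2}n^{-1}\xi_j,\qquad j=1,\ldots,m.
$$
Here $U$ is the common $p$-dimensional normalized sum over the first $n-k$ records, and $\rho^2=(k-n_0)/n$. The vectors $\xi'\sim\mathcal N(0,H^{-1})$ and $(\xi_1,\ldots,\xi_m)\sim\mathcal N(0,\Sigma)$ are independent of each other and of the records.

Condition on $\xi_1,\ldots,\xi_m$. For almost every value of them and every $h\in\mathbb R^p$, the vectors $\alpha_0+n^{-1/2}h+n_0^{1/2}n^{-1}\xi_j$ have pairwise determinants of exact order $n_0^{1/2}/n$. Since $n_0\to\infty$, condition (S4) holds.

The functions $\tilde N_j$ involve only complete records. They coincide with the corresponding functions in a model with nothing missing, to which Lemmas S2, S3 and S5 apply. Step 4 therefore holds with $p$ in place of $d$. Its limit does not depend on $\xi_1,\ldots,\xi_m$, and bounded convergence completes the proof. ∎

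## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2012). A martingale representation for matching estimators. *J. Amer. Statist. Assoc.* 107, 833–843.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 5–43.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

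Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

Guan, Q. and Yang, S. (2019). A unified inference framework for multiple imputation using martingales. arXiv preprint.

He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9, 818–830.

Kormos, M., van der Pas, S. and van der Vaart, A. (2023). Asymptotics of caliper matching estimators for average treatment effects. arXiv:2304.08373.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* 9, 538–558.

Mitra, R. and Reiter, J. P. (2016). A comparison of two methods of estimating propensity scores after multiple imputation. *Stat. Methods Med. Res.* 25, 188–204.

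Pishgar, F., Greifer, N., Leyrat, C. and Stuart, E. (2021). MatchThem: matching and weighting after multiple imputation. *R Journal* 13(2), 292–305.

Reiter, J. P. (2008). Multiple imputation when records used for imputation are not used or disseminated for analysis. *Biometrika* 95, 933–946.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* 87, 113–124.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109, 551–558.

Ségalas, C., Leyrat, C., Carpenter, J. R. and Williamson, E. (2023). Propensity score matching after multiple imputation when a confounder has missing data. *Stat. Med.* 42, 1082–1095.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* 85, 935–948.

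Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? *Statist. Sinica* 27, 1485–1594.
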